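\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,cite}

\newtheorem{problem}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{A Short Proof of Almost-Global Convergence for Virtual-Phase Formation Control on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Global guarantees for gradient formation controllers usually require a detailed study of their undesired equilibria. Zhao, Wu, and Garc\'{i}a de Marina carried out such a study for a virtual-phase controller acting on $N\geq3$ planar single integrators over a tree. They proved almost-global convergence, up to translation and rotation, for all positive gains and all target formations in which neighbors do not coincide. This paper gives a shorter and more elementary proof under the same assumptions. One global change of coordinates, suggested by the parallelogram law, turns the potential into a sum of squares plus one cosine term per internal edge, each in its own variable. The equilibria, their numbers of unstable directions, and a global gradient inequality are read from this expression. Two scalar differential inequalities then finish the proof, with no use of the {\L}ojasiewicz theorem or of any invariant manifold theorem. The argument also shows that every trajectory approaches its limit equilibrium exponentially fast, and that the desired set is globally exponentially stable if the tree is a star.
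\end{abstract}

\begin{IEEEkeywords}
Formation control, virtual phases, gradient flows, almost-global convergence.
\end{IEEEkeywords}

\section{Introduction}
Formation control seeks local feedback laws that bring a team of agents to a given shape \cite{oh}. Many of these laws descend a potential built from geometric errors between neighbors \cite{krick}. Such a potential typically has critical points other than the target, so a global analysis has to locate them and show that few trajectories approach them. For triangulated distance-based formations, for example, this is done with an index formula for the critical orbits \cite{chen}.

Zhao, Wu, and Garc\'{i}a de Marina \cite{zhao} recently proposed a gradient controller that needs only a tree of sensing links and no common orientation. Each internal agent places its neighbors on circles by means of virtual phases and regulates the differences between those phases. Their main result \cite[Thm.~4]{zhao} is that almost every initial state leads to the prescribed formation. To our knowledge, theirs is the only proof so far. It solves the equilibrium equations by propagating balance conditions through the tree, bounds the index of the Hessian from above and from below, and repeats the propagation for the linearized equations to find the kernel. The dynamical conclusions rest on the {\L}ojasiewicz theorem for analytic functions and on the center-stable manifold theorem.

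We show that these computations can be avoided by simplifying the potential before differentiating it. An internal edge carries two error vectors, one from each endpoint. Their difference can serve as a coordinate in place of the relative position, and the norm of their sum depends on a single phase difference. These phase differences and the regulated ones are the edge variables of a second tree, so they are independent. The potential therefore separates completely. Table~\ref{tab:comparison} compares the two proofs step by step.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}\label{tab:comparison}
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{>{\raggedright\arraybackslash}p{1.7cm}>{\raggedright\arraybackslash}p{3.5cm}>{\raggedright\arraybackslash}p{2.9cm}}
\hline
\textbf{Step}&\textbf{Proof in \cite{zhao}}&\textbf{This paper}\\
\hline
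Convergence to a point&Precompactness in a quotient; {\L}ojasiewicz theorem&$1-|\cos\theta|\leq\sin^2\theta$\\
Equilibria&Two applications of a flow lemma on trees&$s=0$ and $\sin\theta=0$\\
Index&Upper and lower bounds; contraction of subtrees&Signs of a diagonal matrix\\
Kernel&Two more applications of the flow lemma&Zeros of the same matrix\\
Exponential stability&Normal hyperbolicity&Estimate of the first row\\
Null set&Center-stable manifold theorem&Comparison of two trajectories\\
\hline
\end{tabular}
\end{table}

Several ingredients have precedents. In \cite{zhao}, the sum and the difference of the two errors appear at equilibrium in the proof of Theorem~2, and a square is completed in the Hessian on collapsed edges in the proof of Theorem~3. Our identity is a global, nonlinear counterpart of those steps. Edge coordinates are standard for phase oscillators on trees, which synchronize almost globally \cite{sarlette}; Buescu, D'Aniello, and Oliveira \cite{buescu} use them to separate a cosine potential and list its critical points and indices. Bautista Villar \emph{et al.} \cite{bautista} use a nonsingular change of coordinates and a tree of angles for formations on trees. They design a different controller, which is singular when neighbors coincide and has no saddles, so their result does not cover the one considered here. Bounding the length of a trajectory by a gradient inequality goes back to {\L}ojasiewicz \cite{loj} and Polyak \cite{polyak}, and the local inequality is known to be elementary for Morse--Bott functions \cite{feehan}. Finally, Lemma~\ref{lem:cone} is the classical cone estimate of Hadamard--Perron theory \cite[Sec.~6.2]{katok}, and the covering argument that follows it is the usual one \cite{lee,zhao}. We prove all these steps directly.

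This paper makes two contributions, both in the setting of \cite{zhao}, which is recalled in Section~\ref{sec:problem}:
\begin{itemize}
\item A global normal form of the potential is obtained. It gives a self-contained proof of the almost-global theorem and of the accompanying results \cite[Thms.~1--3, Props.~1--2, Cors.~1--2]{zhao}.
\item The same proof yields exponential convergence of each trajectory to its limit, with an exponent independent of the initial state, and global exponential stability for stars.
\end{itemize}

Sections~\ref{sec:prelim} and \ref{sec:problem} fix the notation and the problem. The normal form is derived in Section~\ref{sec:geometry} and applied in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
\subsection{Graph Theory}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a tree on $\mathcal V=\{1,\ldots,N\}$, $N\geq3$, and let $\mathcal N_i$ be the set of neighbors of $i$. The vertices that are not leaves are called \emph{internal} and form the set $\mathcal V_I$. Since $N\geq3$, every edge has an internal endpoint. The edges with two internal endpoints are the \emph{internal edges} and form the set $\mathcal E_I$; the others are \emph{leaf edges}.

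We use the following property of any tree with a chosen root and oriented edges.
\begin{itemize}
\item[(T)] For vectors attached to the vertices, passing to the value at the root and the differences across the edges is a linear bijection.
\end{itemize}
Its inverse adds up the signed differences along the unique path from the root to each vertex.

\subsection{Planar Rotations}
We write $R(\alpha)$ for the rotation by $\alpha$, $E:=R(\pi/2)$, and $q(\alpha):=\col(\cos\alpha,\sin\alpha)$. Thus $R(\alpha)q(\beta)=q(\alpha+\beta)$ and
\begin{equation}\label{eq:cos}
\|q(\alpha)+q(\beta)\|^2=2\big(1+\cos(\alpha-\beta)\big).
\end{equation}
The symbol $\equiv$ denotes equality modulo $2\pi$. Vector norms are Euclidean, and matrix norms are the induced ones.

\section{Problem Formulation}\label{sec:problem}
We recall the system of \cite{zhao}. The agents are single integrators with positions $p_i\in\mathbb R^2$. The target $p^*$ satisfies $p_j^*-p_i^*=d_{ij}^*q(\beta_{ij}^*)$ with $d_{ij}^*>0$ for all neighbors $i,j$, and the configurations with the target shape form the set
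\[
\mathcal S^*:=\{\mathbf 1_N\otimes c+(I_N\otimes R(\alpha))p^*:c\in\mathbb R^2,\ \alpha\in\mathbb R\}.
\]

An internal agent $i$ hosts the arcs $\mathcal A_i:=\{(i,j):j\in\mathcal N_i\}$. Let $\mathcal A$ be the union of these sets and $M:=|\mathcal A|$. An internal edge thus carries two arcs, and a leaf edge carries one. Each arc has a phase $\omega_{j|i}\in\mathbb R$ and an error
\[
\phi_{j|i}:=p_j-p_i-d_{ij}^*q_{j|i},\qquad q_{j|i}:=q(\omega_{j|i}).
\]
For each $i\in\mathcal V_I$, an arbitrary oriented tree $\mathcal T_i$ with vertex set $\mathcal A_i$ is fixed. An edge of $\mathcal T_i$ from $(i,k)$ to $(i,j)$ has the error
\[
e_{jk|i}:=\omega_{j|i}-\omega_{k|i}-\Delta_{jk|i}^*,
\]
with a constant $\Delta_{jk|i}^*\equiv\beta_{ij}^*-\beta_{ik}^*$. These errors are stacked as $e_\omega=A_\omega\omega-\Delta^*$. For gains $k_p,k_\omega>0$, the closed loop is
\begin{subequations}\label{eq:loop}
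\begin{align}
\dot p_k&=-k_p\sum_{i:(i,k)\in\mathcal A}\phi_{k|i}+k_p\sum_{j:(k,j)\in\mathcal A}\phi_{j|k},\\
\dot\omega_{j|i}&=k_pd_{ij}^*(Eq_{j|i})^\top\phi_{j|i}-k_\omega[A_\omega^\top e_\omega]_{(i,j)}.
\end{align}
\end{subequations}
These assumptions are in force throughout. With $x:=\col(p,\omega)\in\mathbb R^{2N+M}$, direct differentiation shows that \eqref{eq:loop} is $\dot x=-\nabla\mathcal H(x)$, where
\begin{equation}\label{eq:H}
\mathcal H(x):=\frac{k_p}{2}\sum_{(i,j)\in\mathcal A}\|\phi_{j|i}\|^2+\frac{k_\omega}{2}\|e_\omega\|^2 .
\end{equation}
The vector field is smooth and grows at most linearly, so its flow $\Phi_t$ is a diffeomorphism of $\mathbb R^{2N+M}$ for every $t\in\mathbb R$. The centroid is constant because $\sum_k\dot p_k=0$. A \emph{rigid motion} of the state replaces every $p_k$ by $R(\alpha)p_k+c$ and adds $\alpha$ to every phase. It is an isometry that rotates each $\phi_{j|i}$ and fixes $e_\omega$, so it preserves $\mathcal H$.

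For $\mathcal C\subseteq\mathcal E_I$, let $\mathcal Z_{\mathcal C}$ be the set of states such that
\begin{equation}\label{eq:ZC}
\begin{aligned}
&e_\omega=0,\\
&\phi_{j|i}=0&&\text{for }(i,j)\in\mathcal A\text{ with }\{i,j\}\notin\mathcal C,\\
&p_i=p_j,\ \ q_{j|i}=q_{i|j}&&\text{for }\{i,j\}\in\mathcal C.
\end{aligned}
\end{equation}
The edges of $\mathcal C$ are said to be \emph{collapsed}. The desired set is $\mathcal Z_d:=\mathcal Z_\varnothing=\mathcal H^{-1}(0)$.

\begin{problem}\label{prob}
Show that, for almost every initial state, the solution of \eqref{eq:loop} converges to a point of $\mathcal Z_d$ and $\dist(p(t),\mathcal S^*)\to0$.
\end{problem}

\section{Geometric Representation of the Potential}\label{sec:geometry}
\subsection{The Tree of Phases}
Let $\mathcal P$ be the graph on the vertex set $\mathcal A$ whose edges are those of all the $\mathcal T_i$, together with one edge between $(i,j)$ and $(j,i)$ for each $\{i,j\}\in\mathcal E_I$. For instance, if $\mathcal G$ is the path $1$--$2$--$3$--$4$, then $\mathcal P$ is the path $(2,1)$--$(2,3)$--$(3,2)$--$(3,4)$.

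\begin{lem}\label{lem:tree}
The graph $\mathcal P$ is a tree.
\end{lem}
\begin{proof}
Deleting the leaves of $\mathcal G$ gives the tree $(\mathcal V_I,\mathcal E_I)$, and $\mathcal P$ arises from it by replacing each vertex $i$ with $\mathcal T_i$. Hence $\mathcal P$ is connected and has $(M-|\mathcal V_I|)+(|\mathcal V_I|-1)=M-1$ edges.
\end{proof}

\subsection{Separating Coordinates}
Write each edge of $\mathcal G$ as $\{i,j\}$ with $i$ internal, and with $i<j$ if both endpoints are internal. On an internal edge,
\begin{subequations}\label{eq:sumdiff}
\begin{align}
\phi_{j|i}+\phi_{i|j}&=-d_{ij}^*(q_{j|i}+q_{i|j}),\label{eq:sum}\\
\phi_{j|i}-\phi_{i|j}&=2(p_j-p_i)-d_{ij}^*(q_{j|i}-q_{i|j}).\label{eq:diff}
\end{align}
\end{subequations}
The positions occur only in the difference. Accordingly, set
\[
s_{ij}:=\begin{cases}
\sqrt{k_p/2}\,(\phi_{j|i}-\phi_{i|j}),&\{i,j\}\in\mathcal E_I,\\
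\sqrt{k_p}\,\phi_{j|i},&\{i,j\}\in\mathcal E\setminus\mathcal E_I,
\end{cases}
\]
and, on internal edges,
\[
\theta_{ij}:=\omega_{j|i}-\omega_{i|j},\qquad b_{ij}:=k_p(d_{ij}^*)^2 .
\]
Let $s$ stack $e_\omega$ and all the $s_{ij}$, let $\theta$ stack the $\theta_{ij}$, and let $\omega_0$ be the phase of one fixed arc.

\begin{proposition}\label{prop:normal}
The map $\Psi(x):=\col(p_1,\omega_0,s,\theta)$ is a diffeomorphism of $\mathbb R^{2N+M}$ onto itself, and $L:=\sup_x\|(D\Psi(x))^{-1}\|$ is finite. Moreover, $\mathcal H=h\circ\Psi$, where
\begin{equation}\label{eq:normal}
h=\frac12\|s\|^2+\sum_{\{i,j\}\in\mathcal E_I}\frac{b_{ij}}{2}\,(1+\cos\theta_{ij}).
\end{equation}
\end{proposition}
\begin{proof}
Up to additive constants, $e_\omega$ and $\theta$ are the differences of $\omega$ across the edges of $\mathcal P$. By Lemma~\ref{lem:tree} and (T), $\omega\mapsto(\omega_0,e_\omega,\theta)$ is an affine bijection of $\mathbb R^M$. Each $s_{ij}$ is a fixed positive multiple of $p_j-p_i$ plus a smooth function of $\omega$. Once $\omega$ is known, (T) applied to $\mathcal G$ therefore recovers $p$, uniquely and smoothly, from arbitrary values of $p_1$ and the $s_{ij}$. Thus $\Psi$ is a diffeomorphism. Its Jacobian is independent of $p$ and $2\pi$-periodic in each phase, so $L<\infty$ by compactness.

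On an internal edge, the parallelogram law, \eqref{eq:sum}, and \eqref{eq:cos} give
\begin{align*}
&\frac{k_p}{2}\big(\|\phi_{j|i}\|^2+\|\phi_{i|j}\|^2\big)\\
&\quad=\frac{k_p}{4}\|\phi_{j|i}-\phi_{i|j}\|^2+\frac{k_p}{4}\|\phi_{j|i}+\phi_{i|j}\|^2\\
&\quad=\frac12\|s_{ij}\|^2+\frac{b_{ij}}{2}(1+\cos\theta_{ij}).
\end{align*}
A leaf edge contributes $\frac12\|s_{ij}\|^2$ to \eqref{eq:H}. With the block $e_\omega$ of $s$ weighted by $\sqrt{k_\omega}$, that is,
\begin{equation}\label{eq:s}
s=\col\big(\sqrt{k_\omega}\,e_\omega,\ (s_{ij})_{\{i,j\}\in\mathcal E}\big),
\end{equation}
which is the normalization meant in the statement and below, the sum of all the terms is \eqref{eq:normal}.
\end{proof}

\begin{rem}
The map $\Psi$ separates the potential but not the dynamics. The new coordinates evolve with velocity $-D\Psi D\Psi^\top\nabla h$, which couples them through a state-dependent matrix; in particular, $p_1$ and $\omega_0$ need not be constant. We therefore use $\Psi$ to study $\mathcal H$ and follow trajectories in the original coordinates.
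\end{rem}

\section{Convergence Analysis}\label{sec:analysis}
\subsection{Convergence to a Single Equilibrium}
Let $b_{\min}$ be the least $b_{ij}$, with $b_{\min}:=\infty$ if $\mathcal E_I=\varnothing$, and put
\[
\Sigma:=\Big\{\sum_{\{i,j\}\in\mathcal C}b_{ij}:\mathcal C\subseteq\mathcal E_I\Big\},\qquad
\lambda:=\frac{\min\{1,b_{\min}/4\}}{L^2}.
\]

\begin{thm}\label{thm:conv}
Every solution of \eqref{eq:loop} converges to an equilibrium $x_\infty$, and $\|x(t)-x_\infty\|=O(\mathrm e^{-\lambda t})$, where the implied constant depends on $x(0)$.
\end{thm}
\begin{proof}
Since $\nabla\mathcal H=D\Psi^\top\nabla h$, Proposition~\ref{prop:normal} gives
\begin{equation}\label{eq:grad}
L^2\|\nabla\mathcal H\|^2\geq\|\nabla h\|^2=\|s\|^2+\sum_{\mathcal E_I}\frac{b_{ij}^2}{4}\sin^2\theta_{ij}.
\end{equation}
The distance from $1+\cos\theta_{ij}$ to $\{0,2\}$ is $1-|\cos\theta_{ij}|\leq\sin^2\theta_{ij}$. By \eqref{eq:normal}, $2\dist(\mathcal H,\Sigma)\leq\|s\|^2+\sum_{\mathcal E_I}b_{ij}\sin^2\theta_{ij}$, and hence
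\begin{equation}\label{eq:PL}
-\dot{\mathcal H}=\|\dot x\|^2=\|\nabla\mathcal H\|^2\geq2\lambda\dist(\mathcal H,\Sigma).
\end{equation}
Thus $\mathcal H(x(t))$ decreases to a limit $\mathcal H_\infty\geq0$. This limit lies in $\Sigma$, since otherwise \eqref{eq:PL} would drive $\mathcal H$ to $-\infty$. As $\Sigma$ is finite, $\mathcal H_\infty$ is a nearest point of $\Sigma$ to $\mathcal H(x(t))$ from some time $t_0$ on. For $t\geq t_0$, the gap $g(t):=\mathcal H(x(t))-\mathcal H_\infty$ then satisfies $\dot g\leq-2\lambda g$, and the Cauchy--Schwarz inequality yields
\[
\int_t^{t+1}\|\dot x\|\leq\sqrt{g(t)-g(t+1)}\leq\sqrt{g(t_0)}\,\mathrm e^{-\lambda(t-t_0)}.
\]
Summing over consecutive unit intervals shows that $x(t)$ has a limit $x_\infty$, with
\begin{equation}\label{eq:rate}
\|x(t)-x_\infty\|\leq\frac{\sqrt{g(t_0)}}{1-\mathrm e^{-\lambda}}\,\mathrm e^{-\lambda(t-t_0)},\qquad t\geq t_0.
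\end{equation}
The limit of a trajectory is fixed by the flow, so it is an equilibrium.
\end{proof}

\subsection{Equilibria and Their Indices}

\begin{thm}\label{thm:eq}
The following statements hold.
\begin{enumerate}
\item[(i)] The sets $\mathcal Z_{\mathcal C}$, $\mathcal C\subseteq\mathcal E_I$, partition the equilibria of \eqref{eq:loop}, and $\mathcal H=\sum_{\{i,j\}\in\mathcal C}b_{ij}$ on $\mathcal Z_{\mathcal C}$.
\item[(ii)] At $x^*=\col(p^\circ,\omega^\circ)\in\mathcal Z_{\mathcal C}$, the Hessian of $\mathcal H$ has $|\mathcal C|$ negative eigenvalues and three zero eigenvalues, and the others are positive. Its kernel consists of the vectors
\[
\col\big(\mathbf 1_N\otimes\eta+\gamma(I_N\otimes E)p^\circ,\ \gamma\mathbf 1_M\big),\quad\eta\in\mathbb R^2,\ \gamma\in\mathbb R.
\]
The set $\mathcal Z_{\mathcal C}$ is a three-dimensional normally hyperbolic manifold with $|\mathcal C|$ unstable directions.
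\item[(iii)] The projection of $\mathcal Z_d$ onto the positions is $\mathcal S^*$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) As $D\Psi$ is invertible, the equilibria are given by $\nabla h=0$, that is, by $s=0$ and $\cos\theta_{ij}=\pm1$ on every internal edge. Now $\cos\theta_{ij}=\pm1$ means $q_{j|i}=\pm q_{i|j}$. By \eqref{eq:sumdiff}, the conditions $s_{ij}=0$ and $\cos\theta_{ij}=-1$ are equivalent to $\phi_{j|i}=\phi_{i|j}=0$, while $s_{ij}=0$ and $\cos\theta_{ij}=1$ are equivalent to the collapse of $\{i,j\}$. So \eqref{eq:ZC} reads
\begin{equation}\label{eq:ZCnew}
s=0,\qquad\cos\theta_{ij}=\begin{cases}1,&\{i,j\}\in\mathcal C,\\-1,&\{i,j\}\in\mathcal E_I\setminus\mathcal C.\end{cases}
\end{equation}
Together with \eqref{eq:normal}, this proves (i).

(ii) At a critical point, the chain rule gives
\[
\nabla^2\mathcal H=D\Psi^\top\diag\Big(0_{3\times3},\ I,\ \big(-\tfrac{b_{ij}}{2}\cos\theta_{ij}\big)_{\mathcal E_I}\Big)D\Psi .
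\]
The eigenvalue count follows from \eqref{eq:ZCnew} and Sylvester's law of inertia. On the component of $\mathcal Z_{\mathcal C}$ through $x^*$, the coordinates $(s,\theta)$ are fixed and $(p_1,\omega_0)$ are free, so its tangent space is the kernel. Rigid motions preserve $\theta$ and the condition $s=0$, and they move $(p_1,\omega_0)$ to any value. The component is therefore the orbit of $x^*$. Differentiating in $(c,\alpha)$ gives the stated vectors, and the spectrum is constant along the orbit. Since the linearization of \eqref{eq:loop} is $-\nabla^2\mathcal H$, normal hyperbolicity follows.

(iii) On $\mathcal Z_d$ we have $e_\omega=0$ and $\theta_{ij}\equiv\pi\equiv\beta_{ij}^*-\beta_{ji}^*$. The numbers $\omega_{j|i}-\beta_{ij}^*$ thus agree modulo $2\pi$ across every edge of $\mathcal P$, so they are all congruent to one $\alpha$. Then $\phi_{j|i}=0$ gives $p_j-p_i=R(\alpha)(p_j^*-p_i^*)$ on every edge of $\mathcal G$, and $p\in\mathcal S^*$ by (T). The projection is all of $\mathcal S^*$ because $\mathcal Z_d$ is nonempty, by \eqref{eq:ZCnew}, and invariant under rigid motions.
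\end{proof}

\subsection{Almost-Global Convergence}
To show that the states trapped near a saddle form a null set, it suffices to find a direction in which no two of them are aligned.

\begin{lem}\label{lem:cone}
If $Q:=\nabla^2\mathcal H(x^*)$ has a negative eigenvalue, then $x^*$ is the center of a closed ball $B$ of positive radius such that $W_B:=\{x:\Phi_t(x)\in B\text{ for all }t\geq0\}$ has measure zero.
\end{lem}
\begin{proof}
Let $-\mu$ be the negative eigenvalue of $Q$ closest to zero, $v$ an eigenvector for it, and $\Pi$ the orthogonal projector onto the sum of the eigenspaces with negative eigenvalues. In an eigenbasis of $Q$ one sees that $J:=2\Pi-I$ is orthogonal and $-JQ\succeq\mu\Pi$. Choose $B$ so that $\|\nabla^2\mathcal H-Q\|\leq\mu/2$ on $B$.

Let $w(t)$ be the difference of two solutions that start in $W_B$. By the mean value inequality, $\dot w=-Qw+r$ with $\|r\|\leq\frac\mu2\|w\|$. Hence $V:=w^\top Jw=2\|\Pi w\|^2-\|w\|^2$ satisfies
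\[
\dot V=2w^\top J(-Qw+r)\geq2\mu\|\Pi w\|^2-\mu\|w\|^2=\mu V.
\]
Since $w$ is bounded, this forces $V(0)\leq0$, so $w(0)$ is not a nonzero multiple of $v$. The closed set $W_B$ thus meets each line parallel to $v$ in at most one point, and it is null by Fubini's theorem.
\end{proof}

We can now solve Problem~\ref{prob}. The next statement is \cite[Thm.~4]{zhao}.

\begin{thm}\label{thm:main}
For every $x(0)$ outside a Lebesgue null subset of $\mathbb R^{2N+M}$, the solution of \eqref{eq:loop} converges to a point of $\mathcal Z_d$. For almost every $p(0)$, the same holds for almost every $\omega(0)$. Along all these solutions, $\dist(p(t),\mathcal S^*)\to0$.
\end{thm}
\begin{proof}
By Theorem~\ref{thm:eq}, Lemma~\ref{lem:cone} applies at every equilibrium outside $\mathcal Z_d$. Since $\mathbb R^{2N+M}$ has a countable base, the interiors of countably many of the resulting balls $B_k$ cover these equilibria. By Theorem~\ref{thm:conv}, a solution that does not converge to a point of $\mathcal Z_d$ converges to an interior point of some $B_k$, and so it stays in $B_k$ from some integer time $m$ on. Its initial state then belongs to
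\[
\bigcup_k\bigcup_{m\in\mathbb N}\Phi_{-m}(W_{B_k}).
\]
This Borel set is null because diffeomorphisms preserve null sets. Fubini's theorem gives the second claim, and Theorem~\ref{thm:eq}(iii) gives the third.
\end{proof}

The remaining stability properties are contained in \eqref{eq:rate}.

\begin{corollary}\label{cor:exp}
If $\mathcal H(x(0))<b_{\min}$, then $x_\infty\in\mathcal Z_d$. Moreover, there is a constant $K$ such that every solution with $\mathcal H(x(0))\leq b_{\min}/2$ satisfies
\begin{equation}\label{eq:exp}
\dist(x(t),\mathcal Z_d)\leq K\mathrm e^{-\lambda t}\dist(x(0),\mathcal Z_d),\qquad t\geq0.
\end{equation}
In particular, $\mathcal Z_d$ is locally exponentially stable, and it is globally exponentially stable if $\mathcal G$ is a star.
\end{corollary}
\begin{proof}
The only element of $\Sigma$ below $b_{\min}$ is $0$, which gives the first claim. If $\mathcal H(x(0))\leq b_{\min}/2$, then \eqref{eq:rate} holds with $t_0=0$ and $g=\mathcal H$. The errors $\phi_{j|i}$ and $e_\omega$ are globally Lipschitz and vanish on $\mathcal Z_d$, so $\sqrt{\mathcal H(x)}\leq\ell\dist(x,\mathcal Z_d)$ for a constant $\ell$. This proves \eqref{eq:exp} with $K=\ell/(1-\mathrm e^{-\lambda})$ and shows that it applies within a fixed distance of $\mathcal Z_d$. For a star, $b_{\min}=\infty$.
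\end{proof}

\begin{rem}[Scope]
As in \cite{zhao}, a connected sensing graph is handled by running \eqref{eq:loop} on one of its spanning trees. The results above, like the convergence theorems of \cite{zhao}, concern the smooth system \eqref{eq:loop}. Its realization in misaligned local frames, which requires a common handedness and noncoincident neighbors, is described in \cite{zhao} and plays no part in the proofs.
\end{rem}

\section{Conclusion}\label{sec:conclusion}
On a tree, the virtual-phase potential of \cite{zhao} is, in suitable global coordinates, a sum of squares and of independent cosine terms, one for each internal edge. An edge is collapsed at an equilibrium exactly when its cosine is at a maximum, which explains why each collapse adds one unstable direction and the energy $k_p(d_{ij}^*)^2$. Almost-global convergence follows from this formula by elementary estimates. The absence of cycles is used only to make the edge variables independent, so an extension to controllers that use cycles would have to account for the constraints among those variables.

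\begin{thebibliography}{99}
\bibitem{oh} K.-K. Oh, M.-C. Park, and H.-S. Ahn, ``A survey of multi-agent formation control,'' \emph{Automatica}, vol.~53, pp.~424--440, 2015.
\bibitem{krick} L. Krick, M. E. Broucke, and B. A. Francis, ``Stabilisation of infinitesimally rigid formations of multi-robot networks,'' \emph{Int. J. Control}, vol.~82, no.~3, pp.~423--439, 2009.
\bibitem{chen} X. Chen, M.-A. Belabbas, and T. Ba\c{s}ar, ``Global stabilization of triangulated formations,'' arXiv:1412.6958, 2014.
\bibitem{zhao} J. Zhao, Y. Wu, and H. Garc\'{i}a de Marina, ``Almost-global planar formation control on any connected graph without a common orientation,'' arXiv:2611.27595, 2026.
\bibitem{sarlette} A. Sarlette and R. Sepulchre, ``Synchronization on the circle,'' arXiv:0901.2408, 2009.
\bibitem{buescu} J. Buescu, E. D'Aniello, and H. M. Oliveira, ``A sharp matrix criterion for Morse--Smale dynamics in discrete oscillator networks,'' arXiv:2610.10993, 2026.
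\bibitem{bautista} J. Bautista Villar, J. Zhao, N. Ryzhov Rando, and H. Garc\'{i}a de Marina, ``Planar formation control on trees is convex in lifted coordinates,'' arXiv:2612.21932, 2026.
\bibitem{loj} S. {\L}ojasiewicz, ``Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels,'' in \emph{Les \'Equations aux D\'eriv\'ees Partielles}. Paris: CNRS, 1963, pp.~87--89.
\bibitem{polyak} B. T. Polyak, ``Gradient methods for the minimisation of functionals,'' \emph{USSR Comput. Math. Math. Phys.}, vol.~3, no.~4, pp.~864--878, 1963.
\bibitem{feehan} P. M. N. Feehan, ``Resolution of singularities and geometric proofs of the {\L}ojasiewicz inequalities,'' arXiv:1708.09775, 2017.
\bibitem{katok} A. Katok and B. Hasselblatt, \emph{Introduction to the Modern Theory of Dynamical Systems}. Cambridge Univ. Press, 1995.
\bibitem{lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, ``First-order methods almost always avoid saddle points,'' arXiv:1710.07406, 2017.
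\end{thebibliography}
\end{document}
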